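# Turnpikes in Aggregative Generalized Nash Games without Monotonicity – Conservation Laws and $\ell^1$-Dissipativity

Claude

*Autonomous unpublished manuscript*

**Abstract.** In optimal control, controllable linear dynamics and strictly convex costs produce a turnpike. In games they need not. We determine which dynamics do so in aggregative games with private linear systems, box constraints, separable strictly convex costs, and agent-specific increasing marginal prices. We consider variational generalized Nash equilibria (GNEs) under a controllability assumption, and we do not assume that the game is monotone.

All games built from a given set of activity types have the turnpike property if and only if these types are *conservative*: each activity enters at most two balance equations, with coefficients of equal modulus. We also classify the sets of types for which a unique steady-state GNE implies a turnpike.

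In conservative games, the accumulated deviation of the aggregate load from its steady state is at most twice the total storage capacity, whatever the costs and the horizon. With the steady-state linear end penalty, receding-horizon play obeys a similar bound for every prediction horizon. It is globally asymptotically stable under an additional constraint qualification.

**Keywords:** dynamic games, generalized Nash equilibrium problems, aggregative games, turnpike property, dissipativity, model predictive control

## 1 Introduction

Many multi-agent control problems involve agents who operate private storage and compete for shared resources. Examples are households with batteries on a common feeder [2] and firms in a supply chain [3]. Game-theoretic model predictive control (MPC) solves a finite-horizon GNE problem (GNEP) for such agents and applies the first move. One would like to know from the model alone whether the plans and the closed loop settle at a steady state.

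For one decision maker, turnpike theory answers this question [4,5]. Hall, Dörfler and Faulwasser [1] transferred its dissipativity approach to GNEPs. They derive a turnpike from a bound on the price of anarchy and a dissipation inequality along all equilibria, and they use linear end penalties to remove the leaving arc. Both hypotheses concern the unknown equilibria, and closed-loop stability is left open.

Conditions on the data are known, but they restrict how the agents' preferences interact. After early work on capital accumulation [6], Carlson and Haurie [7] obtained turnpikes under Rosen's weighted monotonicity condition [8]. Recent results use displacement monotonicity [9] or spectral conditions for linear-quadratic (LQ) games [10].

Stability of game-theoretic MPC has been obtained from a potential [2], from monotonicity and matrix inequalities [11], from terminal conditions in LQ games [12,13], and by filtering the equilibrium input [14]. Lengthening the horizon need not stabilize even an LQ game [13].

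We ask which *dynamics* guarantee a turnpike whatever the agents' convex preferences are. For the aggregative games of Section 2, under Assumptions 1 and 2, we make three contributions.

1. We classify the technologies that always yield a turnpike, and those that yield one whenever the steady-state GNE is unique (Theorem 1).
2. For conservative technologies we give an explicit storage function. It yields a sharp turnpike bound that does not involve the costs (Theorem 2).
3. For these technologies we bound the closed-loop load deviation of game-theoretic MPC for every horizon $N\ge1$. Under a constraint qualification we prove global asymptotic stability (Theorem 4). If the costs are also strongly convex, the turnpike is exponential (Theorem 5).

Several of our tools are classical.

- Expressing each agent's response through the aggregate goes back to Selten [15].
- Testing a conservation law with a sign function is Kruzhkov's device [16]. It has been used for causal flow networks [17], and related sensitivity bounds for a single network optimizer appear in [18].
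- The order argument of Section 3.2 follows the theory of M-functions [19] and of gross substitutes in competitive dynamic economies [20].
- Structural conditions for uniqueness in static congestion games appear in [21,22].

To our knowledge, the classification and the open-loop and closed-loop bounds are new.

Section 2 formulates the problem. Section 3 proves the classification, Section 4 treats end penalties and MPC, and Section 5 gives an example.

**Notation.** The prefix $\delta$ denotes the difference of two solutions. The sign function acts componentwise, with $\operatorname{sign}0=0$. The normal cone of a box $\mathcal W$ is $\mathcal N_{\mathcal W}$. Constants $C$ may change from line to line and do not depend on the horizon.

## 2 Finite-Horizon Aggregative GNEPs

Finitely many agents $v\in\mathcal V$ share $d$ resources. Agent $v$ holds stocks $x^v_k$ of private commodities, runs private processes at levels $z_k^v$, and draws $u_k^v\in\mathbb R^d$ from the resources:
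$$
x^v_{k+1}=A^vx^v_k+B^vu^v_k+G^vz^v_k+b^v,\qquad \sigma_k=\sum_{v}u^v_k. \tag{1}
$$
We call $\sigma_k$ the *load*, and we drop the superscript $v$ for stacked quantities.

The vector $w_k=(x_{k+1},z_k,u_k,\sigma_k)$ must lie in a compact box $\mathcal W$, whose state factor is $X$. Intervals may be single points, which models commodities that cannot be stored. The bounds on $\sigma_k$ are the shared constraints.

Given $x_0\in X$ and an end penalty parameter $\theta$, agent $v$ minimizes
$$
\sum_{k=0}^{N-1}\Big[\sum_i q^v_i(x^v_{k+1,i})+\sum_i r^v_i(z^v_{k,i})+\sum_{j=1}^d c^v_j(u^v_{k,j},\sigma_{k,j})\Big]-(\theta^v)^\top A^vx_N^v. \tag{2}
$$

**Assumption 1 (Costs).** The functions $q_i^v,r_i^v:\mathbb R\to\mathbb R$ are strictly convex, and $c_j^v$ is $C^1$. On the box, the marginal price $m^v_j=\partial_1c^v_j+\partial_2c_j^v$ is Lipschitz, strictly increasing in the draw, and nondecreasing in the load.

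This covers payments $u\,P^v_j(\sigma)$ with $u\ge0$ and any smooth convex price with positive slope. No relation between the costs of different agents is required.

Write (1) as $e_k=0$, where the *surplus* is
$$
e_k=\begin{bmatrix}Ax_k+Bu_k+Gz_k+b-x_{k+1}\\ \sigma_k-\sum_vu_k^v\end{bmatrix}=E_0w_k+E_1w_{k-1}+\bar b. \tag{3}
$$
Here $E_1w_{k-1}=(Ax_k,0)$, also for $k=0$. We call each component of $e_k$ a *balance* and each component of $w_k$ an *activity*.

**Assumption 2 (Controllability with a margin).** There are $T\ge1$ and $\eta>0$ with the following property. For all $x,x'\in X$ and all prescribed surpluses $e_0,\dots,e_{T-1}$ with $\|e_k\|_\infty\le\eta$, some $w_0,\dots,w_{T-1}\in\mathcal W$ satisfy (3) with $x_0=x$ and $x_T=x'$.

Attach multipliers $p_k=(\lambda_k,\pi_k)$ to the two blocks of (3), and set $\lambda_N=\theta$. Let $F(w)$ have the components

- $\partial q^v_i$ for the stocks and $\partial r^v_i$ for the processes,
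- $m^v_j(u^v_j,\sigma_j)-\sigma_j$ for the draws,
- $\sigma_j$ for the loads.

Consider the condition
$$
y_k:=E_0^\top p_k+E_1^\top p_{k+1}\in F(w_k)+\mathcal N_{\mathcal W}(w_k). \tag{4}
$$
For the loads, (4) says that $\nu_k=\pi_k-\sigma_k$ is normal to the shared constraints. For the draws, it says that $(B^v)^\top\lambda_k^v-\nu_k-m^v$ is normal to the bounds on $u^v_k$. Thus $e_k=0$ and (4) are the agents' KKT conditions with a common multiplier $\nu_k$ for the shared constraints.

Each agent's problem is convex with polyhedral constraints, so these conditions describe exactly the variational GNEs. If the shared constraints are redundant, they describe all Nash equilibria.

**Definition 1 (Equilibria).** An *equilibrium* is a sequence $(w_k)_{k=0}^{N-1}$ that satisfies $e_k=0$ and (4) for some multipliers. A *steady-state GNE* is a constant solution $w_s$ with a constant multiplier $p_s=(\lambda_s,\pi_s)$. A *complete equilibrium* is a solution indexed by $\mathbb Z$ with bounded multipliers.

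A steady-state GNE is an equilibrium of every horizon for $x_0=x_s$ and $\theta=\lambda_s$. This choice of $\theta$ is the linear end penalty of [1], which originates in economic MPC [23]. Uniqueness will always refer to $w$, not to the multipliers.

**Definition 2 (Turnpike property).** The game has the turnpike property if there is a steady-state GNE $w_s$ such that, for each $\varepsilon>0$, there is $L$ with
$$
\|w_k-w_s\|\le\varepsilon\qquad (L\le k<N-L)
$$
for all $N$, all $x_0\in X$, all $\theta$, and all equilibria.

This implies the measure turnpike property of [1] for these equilibria. It also implies that the steady-state GNE is unique.

Let $E_{ia}$ be the coefficient of activity $a$ in balance $i$. Balances of different periods count as different, so $y_a=\sum_iE_{ia}p_i$.

**Definition 3 (Technologies).** The *type* of an activity is the list of its nonzero coefficients $E_{ia}$, up to order and a common nonzero factor. A *technology* $\mathcal T$ is a set of types containing $(1)$ and $(1,-1)$. A game is *built from* $\mathcal T$ if every activity with a nonzero coefficient has its type in $\mathcal T$. The technology, and any game built from it, is

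- *conservative* if $\mathcal T\subseteq\{(1),(1,-1),(1,1)\}$;
- *substitutive* if every type is $(1)$ or $(1,-\gamma)$ with $\gamma>0$.

Type $(1)$ is a source or sink. Type $(1,-1)$ is lossless storage, transport or purchase, and $(1,1)$ is joint production in equal amounts. Type $(1,-\gamma)$ allows depreciation and conversion losses.

## 3 Dissipativity and Turnpikes for Aggregative GNEPs

**Theorem 1 (Classification).** Let $\mathcal T$ be a technology. Consider all games built from $\mathcal T$ that satisfy Assumptions 1 and 2.

(a) All of them have the turnpike property if and only if $\mathcal T$ is conservative.

(b) All of those with a unique steady-state GNE have the turnpike property if and only if $\mathcal T$ is conservative or substitutive.

(c) If $\mathcal T$ is substitutive, all of those with a single resource have the turnpike property.

The proof occupies the rest of this section. The following observation takes the place of monotonicity of the game.

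**Lemma 1 (Response to prices).** Under Assumption 1, condition (4) defines $w_k$ as a continuous function of $(p_k,p_{k+1})$. If two solutions of (4) satisfy $\delta w_a>0$, then $E_{ia}\,\delta p_i>0$ for some balance $i$.

*Proof.* For a stock, a process or a load, (4) is a scalar inclusion with a strictly increasing maximal monotone map on a compact interval. It has exactly one solution, and $\delta w_a>0$ implies $\sum_iE_{ia}\delta p_i>0$. In particular, $\sigma_j$ is the projection of $\pi_j$ onto an interval. Hence both $\sigma_j$ and $\nu_j$ are nondecreasing in $\pi_j$.

Given $\pi_j$, the inclusion for a draw likewise has exactly one solution. Suppose that $\delta u_j^v>0$. If $\delta\pi_j<0$, the resource balance, in which the draw has coefficient $-1$, gives the claim. Otherwise $\delta\sigma_j\ge0$ and $\delta\nu_j\ge0$. Then $\delta m_j^v>0$, so $((B^v)^\top\delta\lambda^v)_j>0$, and one term of this sum is positive.

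The solution map has closed graph and compact range, so it is continuous. ∎

The next lemma collects standard convexity and compactness arguments. It is proved in Appendix A.

**Lemma 2.** Let Assumption 1 hold.

(i) There is a class-$\mathcal K$ function $\alpha$ such that any two equilibria satisfy
$$
\sum_{k=n}^{n'-1}\alpha(\|\delta w_k\|)\le C\sum_{k=n}^{n'-1}\|\delta\sigma_k\|\,\|\delta w_k\|+\delta\lambda_{n'}^\top A\,\delta x_{n'}-\delta\lambda_n^\top A\,\delta x_n. \tag{5}
$$

Let Assumption 2 hold as well.

(ii) Equilibria exist for all $N,x_0,\theta$, and a steady-state GNE exists. The multipliers $p_0,\dots,p_{N-1}$ are bounded by $C$ if $N\ge T$, and by $C(1+\|\theta\|)$ otherwise.

(iii) Any sequence of equilibria, recentred at times whose distances from both ends tend to infinity, has a subsequence that converges pointwise to a complete equilibrium.

(iv) If every complete equilibrium has the constant load $\sigma_s$ of a steady-state GNE, then the game has the turnpike property.

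### 3.1 Conservative games are strictly dissipative

Rosen-type arguments use the storage $-\delta\lambda^\top A\,\delta x$, which leaves the coupling term in (5) uncontrolled. We keep only the sign of the price difference:
$$
\Lambda_k=-\operatorname{sign}(\delta\lambda_k)^\top A\,\delta x_k,\qquad s_k=\operatorname{sign}(\delta p_k).
$$
In a conservative game each column of $A$ is zero or a signed unit vector. Hence $|\Lambda_k|\le\|\delta x_k\|_1$.

**Theorem 2 ($\ell^1$-dissipativity).** Let the game be conservative and let Assumption 1 hold. Any two solutions of (4), with arbitrary surpluses, satisfy
$$
\Lambda_{k+1}-\Lambda_k=s_k^\top\delta e_k-D_k,\qquad D_k\ge\|\delta\sigma_k\|_1. \tag{6}
$$
Moreover:

(i) Every equilibrium and every steady-state GNE satisfy
$$
\sum_{k=0}^{N-1}\|\sigma_k-\sigma_s\|_1\le\|x_0-x_s\|_1+\|x_N-x_s\|_1. \tag{7}
$$

(ii) Two equilibria with the same $N$ and $\theta$ satisfy
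$$
\sum_{k=0}^{N-1}\|\delta\sigma_k\|_1+\|\delta x_N\|_1\le\|\delta x_0\|_1.
$$
They coincide if $\delta x_0=0$.

(iii) If $\sigma_s$ lies in the interior of the shared constraints, then (7) holds for every GNE, variational or not.

*Proof.* For an activity $a$ of period $k$, put
$$
D_{k,a}=\delta w_a\sum_iE_{ia}s_i,\qquad D_k=\sum_aD_{k,a}.
$$
By (3),
$$
s_k^\top\delta e_k=(E_0^\top s_k+E_1^\top s_{k+1})^\top\delta w_k-s_{k+1}^\top E_1\delta w_k+s_k^\top E_1\delta w_{k-1}=D_k+\Lambda_{k+1}-\Lambda_k.
$$

Suppose that $\delta w_a\ne0$. By Lemma 1, one term $E_{ia}s_i$ has the sign of $\delta w_a$. There is at most one other term, and its modulus is no larger. Therefore
$$
D_{k,a}\ge0,\quad\text{and}\quad D_{k,a}=|E_{ia}|\,|\delta w_a|\ \text{ if }\delta p\text{ vanishes at every balance of }a\text{ other than }i. \tag{8}
$$
A load enters only one balance, with coefficient $1$. This proves (6).

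For (i), compare the equilibrium with the steady state and sum (6) with $\delta e_k=0$.

For (ii), we have $\delta\lambda_N=0$. Hence $\Lambda_N=0$, and by (8) the terminal stocks contribute $\|\delta x_N\|_1$ to $D_{N-1}$. Summing (6) gives the inequality. If $\delta x_0=0$, then $\delta\sigma\equiv0$, and (5) gives $\delta w\equiv0$.

For (iii), each agent has its own multiplier $\nu^v_k$ normal to the shared constraints, while $\nu_s=0$. If $\sigma_{k,j}\ge\sigma_{s,j}$, the lower bound is inactive and $\nu^v_{k,j}\ge0$. Symmetrically, $\sigma_{k,j}\le\sigma_{s,j}$ gives $\nu^v_{k,j}\le0$. The sign argument of Lemma 1 therefore holds with $\delta\sigma$ in place of $\delta\pi$. So do (6) and (7). ∎

By (7), the load is more than $\varepsilon$ away from $\sigma_s$ in at most $2\operatorname{diam}_1(X)/\varepsilon$ periods. Here $\operatorname{diam}_1(X)$ is the total storage capacity. Unlike the storage in [1], $\Lambda$ depends on the multipliers. The social cost plays no role, so no bound on the price of anarchy is needed.

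**Corollary 1 (Conservative ⇒ turnpike).** Under Assumptions 1 and 2, every conservative game has the turnpike property.

*Proof.* Compare a complete equilibrium with a steady-state GNE. By (7), $\sum_{k\in\mathbb Z}\|\delta\sigma_k\|_1<\infty$. By (5), $\sum_{k\in\mathbb Z}\alpha(\|\delta w_k\|)<\infty$, so $\delta x_k\to0$ as $k\to\pm\infty$. Applying (7) on $[-n,n]$ and letting $n\to\infty$ gives $\delta\sigma\equiv0$. Now use Lemma 2(iv). ∎

### 3.2 A maximum principle for substitutive games

With losses, (8) fails. The long-run behaviour is nevertheless confined by the steady-state game.

**Theorem 3 (Unique steady state ⇔ turnpike).** Let the game be substitutive and let Assumptions 1 and 2 hold. There are steady-state GNEs with loads $\sigma^-$ and $\sigma^+$ such that every complete equilibrium satisfies $\sigma^-\le\sigma_k\le\sigma^+$ for all $k$.

The game has the turnpike property if and only if its steady-state GNE is unique. This is always the case if $d=1$.

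*Proof.* By Lemma 1, each surplus is a continuous function of the multipliers of three consecutive periods. Let $\bar e(p)$ be the surplus produced by the constant multiplier $p$.

*Step 1: comparison.* Raise a sequence of multipliers while keeping the multiplier of balance $i$ fixed. We claim that the surplus at $i$ does not increase.

If $E_{ia}>0$, any other coefficient of $a$ is negative. No term $E_{i'a}\delta p_{i'}$ is then positive, and Lemma 1 gives $\delta w_a\le0$. If $E_{ia}<0$, the same argument gives $\delta w_a\ge0$. In both cases $E_{ia}\delta w_a\le0$, which proves the claim.

*Step 2: the set $\mathcal P=\{p:\bar e(p)\le0\}$ is bounded above.* Put $\bar E=E_0+E_1$. Averaging a path from Assumption 2 with $x=x'$ gives $\bar w\in\mathcal W$ with $\bar E\bar w+\bar b=\eta\mathbf 1$.

Let $p\in\mathcal P$, let $w$ be its response, and let $p_+=\max(p,0)$. Each activity has at most one positive and one negative coefficient. Hence $\hat y_a=(\bar E^\top p_+)_a$ lies between $0$ and $y_a=(\bar E^\top p)_a$.

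If $|\hat y_a|$ exceeds a bound for $|F_a|$ on $\mathcal W$, then (4) places $w_a$ at the endpoint that maximizes $\hat y_aw_a$. Thus $\hat y^\top(\bar w-w)\le C$, and
$$
\eta\|p_+\|_1=p_+^\top\bar e(p)+\hat y^\top(\bar w-w)\le C.
$$

*Step 3: the greatest steady state.* The set $\mathcal P$ is closed and contains all steady-state multipliers. By Step 1 it is closed under componentwise maxima. It therefore has a greatest element $p^*$.

Suppose that $\bar e_i(p^*)<0$. After a small increase of $p^*_i$, this inequality persists by continuity, and no other surplus increases by Step 1. This contradicts maximality. Hence $\bar e(p^*)=0$, and $p^*$ defines a steady-state GNE. Call its load $\sigma^+$.

*Step 4: complete equilibria.* Given a complete equilibrium, let $\hat p=\sup_kp_k$ componentwise. Fix $i$ and choose times along which $p_{k,i}\to\hat p_i$ and $(p_{k-1},p_k,p_{k+1})$ converges. The limit has zero surplus at $i$. It lies below $(\hat p,\hat p,\hat p)$ and agrees with it at that balance.

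Step 1 gives $\bar e_i(\hat p)\le0$. Thus $\hat p\in\mathcal P$, so $p_k\le p^*$ and $\sigma_k\le\sigma^+$. Reversing all inequalities gives $\sigma^-$.

If the steady-state GNE is unique, then $\sigma^-=\sigma^+$ and Lemma 2(iv) applies. The converse was noted after Definition 2.

*Step 5: one resource.* Order two steady-state GNEs so that $\delta\pi\ge0$. Then $\delta\sigma\ge0$ and $\delta\nu\ge0$. Multiply the difference of agent $v$'s balances by $\delta\lambda^v$ and use (4). With the subgradients selected in (4), this gives
$$
\delta(\partial q^v)^\top\delta x^v+\delta(\partial r^v)^\top\delta z^v+(\delta m^v+\delta\nu)\,\delta u^v\le0.
$$
If $\delta u^v>0$, the left side is positive. Hence $\delta u^v\le0$ for all $v$, which forces $\delta\sigma=0$. The boundary terms in (5) cancel for constant solutions, so $\delta w=0$. ∎

### 3.3 A converse result

It remains to prove necessity in Theorem 1. Two agents and two resources suffice.

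**Proposition 1 (Failure of the turnpike).** If $\mathcal T$ is not conservative, some game built from it satisfies Assumptions 1 and 2 and has several steady-state GNEs.

If $\mathcal T$ is neither conservative nor substitutive, some such game has a unique steady-state GNE and a cycle of period four that is an equilibrium for every horizon, with $\theta=0$.

*Proof. Step 1: converters.* A converter with gain $g\ne0$ is a set of processes with types in $\mathcal T$, acting on an input commodity, an output commodity and some internal commodities. When the internal balances hold, its possible effects are exactly to consume $t$ units of the input and produce $gt$ units of the output, for $t\in\mathbb R$. Connecting converters in series and exchanging input and output shows that the gains form a multiplicative group.

Take a type $(a_1,\dots,a_n)$ and disjoint index sets $I,J$ with nonzero sums. Let a process of this type act on $n$ internal commodities. Link those in $I$ to the input and those in $J$ to the output by processes of type $(1,-1)$. Attach processes of type $(1)$ to the rest. The resulting gain is $-\sum_Ja_i/\sum_Ia_i$.

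A type that is not substitutive has two entries of the same sign, and so yields a negative gain. A type that is not conservative yields a gain of modulus different from one. This is clear for $n=2$. For $n\ge3$, take $a_1,a_2$ of the same sign and note that $|a_1/a_3|\ne|(a_1+a_2)/a_3|$.

Taking powers and products, we obtain a gain $g\ge3$ under the first hypothesis. Under the second we also obtain a gain $g'\le-3$.

*Step 2: the game.* Agent $v\in\{1,2\}$ has one storable commodity, whose stock we call $x^v\in[-1,1]$. Its draw from resource $v$ lies in $[-1,1]$ and equals $x^v_{k+1}$. In the next period, this stock feeds a converter with gain $g_v$. The output is returned to the other resource as a negative draw. Thus
$$
\sigma_{k,1}=x^1_{k+1}-g_2x^2_k,\qquad \sigma_{k,2}=x^2_{k+1}-g_1x^1_k.
$$
Outside the converters only the types $(1)$ and $(1,-1)$ occur. The bounds on the processes, the second draws and the loads are chosen wide.

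Agent $v$ pays $u\sigma_v$ for its draw $u$ from resource $v$. For each of its other activities it pays a small positive multiple of the square. Assumption 1 holds.

Agent 1's problem splits over periods. In $t=x^1_{k+1}$ it reads $\min_{|t|\le1}t(t-g_2x_k^2)+\kappa t^2$, with $0<\kappa\le\frac12$ if the multiples are small. The value of $\kappa$ depends on the agent and may differ in the last period. With $\operatorname{sat}$ the projection onto $[-1,1]$, the best responses are
$$
x^1_{k+1}=\operatorname{sat}\frac{g_2x^2_k}{2+2\kappa},\qquad x^2_{k+1}=\operatorname{sat}\frac{g_1x_k^1}{2+2\kappa}. \tag{9}
$$
The steady-state GNEs are the fixed points of (9).

*Step 3: controllability.* Add to each commodity a source with wide two-sided bounds and cost $K|z|+z^2$. Assumption 2 then holds with $T=1$.

Each agent's problem still splits into blocks, one per stock $x_k^v$. They have at most three different constraint matrices, and each is feasible without the new sources. By Hoffman's bound [24], the distance from a point to a nonempty polyhedron is at most a matrix-dependent constant times the constraint violation. So a plan that uses the sources in total amount $h$ is within $Ch$ of a plan that does not.

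The other costs are Lipschitz on the box. For large $K$, independent of $N$, no best response uses the sources, and (9) remains valid. The same holds in the steady-state problem.

*Step 4: choice of gains.* For $g_1=g_2=g$, the points $(0,0)$ and $\pm(1,1)$ are fixed by (9).

For $g_1=g'$ and $g_2=g$, the coordinates of a fixed point must have both equal and opposite signs. So the origin is the only one. However, (9) has the orbit
$$
(1,1)\to(1,-1)\to(-1,-1)\to(-1,1)\to(1,1).\qquad ∎
$$

Corollary 1, Theorem 3 and Proposition 1 together prove Theorem 1.

## 4 Linear End Penalties and Receding-Horizon Play

In this section the game is conservative, Assumptions 1 and 2 hold, and $p_s$ is a multiplier of the unique steady-state GNE $w_s$.

Call an activity $a$ *free* if $w_{s,a}$ lies strictly inside its bounds and $F_a$ is single-valued and Lipschitz near $w_s$. Some of the results below need the following constraint qualification.

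**Assumption 3 (Drainage).** From each commodity balance $i_0$ there is a chain of balances $i_0,\dots,i_n$, with nondecreasing periods, such that

- consecutive balances are the two balances of a free activity;
- $i_n$ is the only balance of a free activity.

It holds, for instance, if every commodity has a consumption process with smooth cost that is unsaturated at the steady state.

### 4.1 Closed-loop stability for every horizon

Fix $N\ge1$ and $\theta=\lambda_s$. From each $x\in X$ there is a unique equilibrium. Let $\Phi(x)$ be its state $x_1$, and let $V(x)=\|x_N-x_s\|_1$ be its terminal deviation. Both maps are continuous, because the multipliers are bounded, the equilibrium conditions are closed, and the solution is unique.

Game-theoretic MPC applies the first move of this equilibrium. The game need not have a potential, and we use $V$ as a Lyapunov function instead.

**Theorem 4 (Receding-horizon play).** Let the game be conservative, let Assumptions 1 and 2 hold, and use the end penalty $\theta=\lambda_s$ with any horizon $N\ge1$.

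(i) Let $x_{t+1}=\Phi(x_t)+\omega_t\in X$, with disturbances $\omega_t$. The applied loads satisfy
$$
\sum_{t=0}^\infty\|\sigma_t-\sigma_s\|_1\le\|x_0-x_s\|_1+\sum_{t=0}^\infty\|\omega_t\|_1. \tag{10}
$$

(ii) If Assumption 3 also holds, $x_s$ is globally asymptotically stable on $X$ for $x_{t+1}=\Phi(x_t)$.

*Proof. Part (i).* Let $(w^t_k,p^t_k)$, $t\le k<t+N$, be the plan computed at time $t$. Extend it by $(w_s,p_s)$ for $k\ge K:=t+N$. Since $\theta=\lambda_s$, the extended plan satisfies (4) in every period. Its only nonzero surplus is $(A\xi_t,0)$ in period $K$, where $\xi_t=x^t_K-x_s$.

Let $\delta$ denote plan $t+1$ minus the extended plan $t$, and sum (6) over $k=t+1,\dots,K$. We have $|\Lambda_{t+1}|\le\|\omega_t\|_1$ and $\Lambda_{K+1}=0$. By (8), the terminal stocks contribute $\|\xi_{t+1}\|_1=V(x_{t+1})$. Hence
$$
V(x_{t+1})+\sum_{k>t}\|\sigma^{t+1}_k-\sigma^t_k\|_1\le\sum_{k=t+1}^KD_k=\Lambda_{t+1}-\operatorname{sign}(\delta\lambda_K)^\top A\xi_t\le\|\omega_t\|_1+V(x_t). \tag{11}
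$$
For the first plan, Theorem 2(ii) gives
$$
V(x_0)+\sum_{k\ge0}\|\sigma^0_k-\sigma_s\|_1\le\|x_0-x_s\|_1. \tag{12}
$$
The load applied at time $k$ is $\sigma_k^k=\sigma_k^0+\sum_{t<k}(\sigma^{t+1}_k-\sigma_k^t)$. Adding (12) and all the inequalities (11) proves (10).

*Part (ii).* Let $\Omega$ be the limit set of an undisturbed trajectory. It is nonempty and $\Phi(\Omega)=\Omega$. By (11), $V$ is constant on $\Omega$. Along a trajectory in $\Omega$, all inequalities in (11) are therefore equalities. For every $t$ this has two consequences.

- **(E1)** We have $-\operatorname{sign}(\delta\lambda_K)^\top A\xi_t=\|\xi_t\|_1$. So every stock with $\xi_{t,i}\ne0$ enters a balance of period $K$ at which $\delta p\ne0$.
- **(E2)** Every activity of period $K$ other than a stock has $D_{K,a}=0$. In particular, $\delta\sigma_K=0$.

In period $K$ the extended old plan equals the steady state. Consider a free activity $a$ of this period, and suppose that $\delta p\ne0$ at exactly one of its balances. Then $\delta y_a\ne0$. Since $a$ is free and $\delta\sigma_K=0$, condition (4) forces $\delta w_a\ne0$. If $a$ is not a stock, this contradicts (8) and (E2).

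Now suppose that $\xi_t\neq0$. By (E1), $\delta p\ne0$ at some commodity balance of period $K$. Follow the chain of Assumption 3 from this balance.

- Across a free activity that is not a stock, the next balance must also have $\delta p\ne0$, by the previous paragraph.
- At a free stock we have $\delta p_{K+1}=0$, so the corresponding component of $\xi_{t+1}$ is nonzero. By (E1) at time $t+1$, the stock enters a balance of period $K+1$ at which the next revision has $\delta p\ne0$.

In either case the activity must have a second balance. This is impossible at the end of the chain. Hence $V=0$ on $\Omega$.

If $V(x)=0$, the extended plan has no surplus. By uniqueness the closed loop follows it, so $\Phi^N(x)=x_s$. Thus $\Omega=\Phi^N(\Omega)=\{x_s\}$, which proves global attraction.

For stability, note that $V(x_t)\le\|x_0-x_s\|_1$ for all $t$. By compactness and continuity, $\Phi^N(x)$ is close to $x_s$ whenever $V(x)$ is small. This controls all times $t\ge N$. The earlier times are controlled by continuity of $\Phi$ and $\Phi(x_s)=x_s$. ∎

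**Remark 1 (Necessity).** The bound (10) fails for every technology that is not conservative. In the first game of Proposition 1, take $w_s=0$ and $p_s=0$. For every horizon, the closed loop started at $(1,1)$ stays there, with load $(1-g,1-g)\neq0$.

### 4.2 Exponential rate and learning the end penalty

**Theorem 5 (Exponential turnpike).** Let the game be conservative and let Assumptions 1–3 hold. Suppose that all $q_i^v,r_i^v$ are strongly convex and that each $m_j^v$ increases in the draw with slope bounded away from zero. Then there are $C>0$ and $\beta\in(0,1)$ such that, for all $N\ge T$, $x_0\in X$ and $\theta$,
$$
\|w_k-w_s\|+\|\lambda_k-\lambda_s\|\le C\beta^{\min(k,N-k)}\qquad(0\le k<N).
$$

*Proof.* Let $\delta$ denote the difference from the steady state. The function $\alpha$ in (5) can now be taken quadratic. Combining (5) with (7) on the same window and Young's inequality gives
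$$
\sum_{k=n}^{n'-1}\|\delta w_k\|^2\le C\big(\|\delta x_n\|^2+\|\delta x_{n'}\|^2+\|\delta\lambda_n\|^2+\|\delta\lambda_{n'}\|^2\big). \tag{13}
$$

By Corollary 1 there is $L\ge1$ such that every free activity of a period $k\in[L,N-L)$ satisfies $|\delta y_a|\le C\|\delta w_k\|$. Let $H$ bound the number of periods spanned by the chains of Assumption 3. Solving backwards along these chains gives
$$
\|\delta\lambda_k\|\le C\sum_{j=k}^{k+H}\|\delta w_j\|\qquad(L\le k<N-L-H). \tag{14}
$$

Put $S_n=\sum_{k=n}^{N-1-n}\|\delta w_k\|^2$. By (13) and Lemma 2(ii), $S_L\le C$. For $n\ge L$, apply (13) with endpoints $n+1$ and $N-n-H-1$, and insert (14). This yields
$$
S_{n+H+2}\le C\,(S_n-S_{n+H+2}),
$$
which holds trivially when the sum on the left is empty. Thus $S_{n+H+2}\le\frac{C}{1+C}S_n$, and $S_n$ decays geometrically. This bounds $\delta w_k$. The bound on $\delta\lambda_k$ follows from (14) and, near the two ends, from Lemma 2(ii). ∎

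Algorithm 1 of [1] learns the end penalty through the update $\theta\leftarrow\lambda_{N/2}$. Under the hypotheses of Theorem 5, every updated value lies within $C\beta^{N/2}$ of $\lambda_s$, from any initial guess.

## 5 Example

Consider households with batteries,
$$
x^v_{k+1}=a_vx^v_k+u^v_k-z^v_k,\qquad 0<a_v\le1,
$$
where $z^v$ is consumption. Household $v$ pays $u^vP^v(\sigma)$ for $u^v\ge0$, and a feeder bounds $\sigma$. The same equations describe firms that accumulate capital and compete for one investment good.

Under Assumptions 1 and 2, Theorem 1(c) gives a turnpike for any number of households and any leakage rates. If all $a_v=1$, the game is conservative, and (7) and (10) apply. In that case Assumption 2 holds as soon as some feasible steady state has its consumptions and its load strictly inside their bounds. Indeed, the stocks can then move slowly along a straight line.

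The marginal prices need not satisfy Rosen's condition, even with a common price. Take two households with $u^v\in[0,1]$ and $P^v(\sigma)=e^{8\sigma}$. At $u=(1,0)$, the weighted map $(m^1,\rho m^2)$ has the Jacobian
$$
8e^8\begin{bmatrix}10&9\\ \rho&2\rho\end{bmatrix}.
$$
Monotonicity requires $80\rho\ge(9+\rho)^2$, which fails for $0<\rho\le1$. By symmetry, the point $(0,1)$ excludes $\rho\ge1$.

The constant in (7) is optimal. For a single battery $x_{k+1}=x_k+u_k$ we have $\sigma_s=0$ and $\sum_k\sigma_k=x_N-x_0$. So (7) is an equality whenever $x_0\le x_s\le x_N$.

## 6 Conclusion

For aggregative GNEPs under Assumptions 1 and 2, the conservative technologies are exactly those that guarantee a turnpike for all admissible preferences. The substitutive technologies are the only others for which uniqueness of the steady-state GNE decides the question. In conservative games, a single dissipation identity bounds both open-loop plans and receding-horizon play, independently of the costs and the horizon.

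The classification concerns technologies, so an individual game outside these classes may still have a turnpike. Our results do not cover nonseparable costs or a shared state that the agents value differently. Nor do they cover non-variational GNEs when a shared constraint binds at the steady state. Closed-loop stability for substitutive games remains open.

## Appendix A: Proof of Lemma 2

*Part (i).* The balances give $E_0\delta w_k=-E_1\delta w_{k-1}$. Hence
$$
\delta y_k^\top\delta w_k=\delta\lambda_{k+1}^\top A\,\delta x_{k+1}-\delta\lambda_k^\top A\,\delta x_k.
$$
The normal cone is monotone, and the terms $\pm\sigma_j$ in $F$ cancel because $\delta\sigma=\sum_v\delta u^v$. So (4) bounds the left side from below by
$$
\delta(\partial q)^\top\delta x_{k+1}+\delta(\partial r)^\top\delta z_k+\delta m^\top\delta u_k.
$$
Freezing the load in $m$ changes the last term by at most $C\|\delta\sigma_k\|\|\delta w_k\|$. With the load frozen, the expression is positive unless $\delta w_k=0$. The graphs of the subdifferentials over the box are compact, so it is at least $\alpha(\|\delta w_k\|)$ for some $\alpha\in\mathcal K$. Summing over $k$ gives (5).

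*Part (ii).* Assumption 2 makes every finite-horizon problem feasible. Averaging a path with $x=x'$ and zero surplus gives a feasible steady state. The map $F$ is upper semicontinuous with nonempty compact convex values. By Kakutani's theorem, the associated variational inequalities on these polytopes have solutions. Multipliers exist because the constraints are polyhedral.

Take a window of $T$ periods of an equilibrium. Choose a path $w'$ with the same end states and with surpluses $\eta\operatorname{sign}(p_k)$. Then (3) and (4) give
$$
\eta\sum_k\|p_k\|_1=\sum_ky_k^\top(w_k'-w_k)\le C,
$$
because $F$ and $\mathcal W$ are bounded. If $N<T$, truncate such a path after $N$ periods. This adds the term $-\theta^\top A(x'_N-x_N)$ to the middle expression.

*Part (iii).* This follows from (ii), a diagonal argument, and closedness of the equilibrium conditions.

*Part (iv).* Compare a complete equilibrium with $w_s$. Since $\delta\sigma\equiv0$ and the multipliers are bounded, (5) gives $\sum_{k\in\mathbb Z}\alpha(\|\delta w_k\|)<\infty$. Thus $\delta x_k\to0$ as $k\to\pm\infty$. The boundary terms in (5) then vanish in the limit, so $w_k\equiv w_s$.

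If the turnpike property failed, (iii) would give a complete equilibrium with $w_0\ne w_s$, a contradiction. ∎
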